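\documentclass[10pt,letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{scheme}{Scheme}
\newtheorem{remark}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bH}{\mathbf{H}}

\title{Lists that must cover their rarest parts:\\ Symbol secrecy over fixed alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list-source code describes $n$ source symbols up to a list of about $2^{n\ell}$ candidates. Calmon \emph{et al.} bounded the fraction of symbols that such a code can protect with a leakage of $\epsilon$ bits per symbol. They attained the bound for $\epsilon=0$ and uniform sources over fields large enough to carry an MDS code. We treat every known memoryless source on a fixed finite alphabet, with $0<\ell<H(X)$. For $\epsilon>0$ the bound is attained, for all $\epsilon$ at once and at the optimal rate. For $\epsilon=0$ it is never attained as $n\to\infty$. Hiding every set of $\mu n$ symbols perfectly requires $\ell\ge\Lambda(\mu)$, the part of the entropy carried by the least likely fraction $\mu$ of the symbols. With a randomized encoder, $\ell\ge\Lambda(\mu)+h(\mu)$ suffices at the optimal rate, where $h$ is the binary entropy. The two conditions are thus within one bit of each other for every source and alphabet. The coefficient of $h$ cannot be lowered in general, and randomization is necessary for almost every source. We also find the least leakage rate for stationary Markov sources with positive transition probabilities.
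\end{abstract}

\section{Introduction}

A cipher whose key has less entropy than the message must leak information \cite{shannon}. The designer can still choose where the leakage falls. A natural goal is that the eavesdropper should learn nothing, or very little, about any small group of message symbols.

Calmon, M\'edard, Zeger, Barros, Christiansen and Duffy \cite{calmon12} formalized this goal through \emph{list-source codes}, which are decoded to a list, and \emph{$\epsilon$-symbol secrecy}. The latter is the largest fraction $\mu_\epsilon$ such that every set of $\mu_\epsilon n$ symbols leaks at most $\epsilon$ bits per symbol. For a memoryless source and lists of size $2^{n\ell}$, they proved
\begin{equation}\label{eq:old}
\mu_\epsilon\le\min\Big\{\frac{\ell}{H(X)-\epsilon},\,1\Big\}.
\end{equation}
They also showed that MDS codes give equality when $\epsilon=0$ and the source is uniform. This construction needs an alphabet that grows with $n$.

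We study a fixed memoryless source with an arbitrary known distribution, and $0<\ell<H(X)$. We first show that one sequence of deterministic codes of optimal rate attains \eqref{eq:old} for all $0<\epsilon<H(X)$.

Our main contribution concerns $\epsilon=0$, where the answer changes. Bound \eqref{eq:old} charges $H(X)$ bits for each hidden symbol. Exact independence, however, must also hold at the positions where the message happens to have its rarest letters. The cost $\mu H(X)$ is therefore replaced by the self-information $\Lambda(\mu)$ of those positions, which can be larger by an arbitrary factor. We prove that $\ell\ge\Lambda(\mu)$ is necessary, and that $\ell\ge\Lambda(\mu)+h(\mu)$ is sufficient if the encoder may use private randomness. The gap is at most one bit per symbol, however large the alphabet or the entropy. Our encoder departs from a deterministic map only with vanishing probability, yet for almost every source deterministic encoders have $\mu_0=0$.

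\subsection{Related work}

The extended version \cite{calmon15} of \cite{calmon12} has the same bound and the same MDS construction. The problem is close to the wiretap channel II of Ozarow and Wyner \cite{ozarow}. Doubly exponential concentration was used to defeat all subsets at once in that channel by Cuff \cite{cuff} and, with random binning, by Nafea and Yener \cite{nafea}. Our treatment of $\epsilon>0$ adapts their technique. Small but nonzero leakage for non-uniform data was studied by Matsumoto and Hayashi \cite{matsumoto} and by Tarnopolsky \emph{et al.} \cite{tarnopolsky}. The latter allow an unknown distribution and give a sufficient key length in terms of R\'enyi entropies.

Exact independence from each single symbol was studied by Rassouli, Rosas and G\"und\"uz \cite{rassouli}. Raviv and Goldfeld \cite{raviv} extended the notion to subsets, and \cite{deng} applies it to uniform data. The converse recalled in \cite{deng} is the counterpart of \eqref{eq:old}. We know of no earlier pair of bounds for exact independence from all sets of linear size that agree within an absolute constant for every source.

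With zero leakage, every posterior of the source is $t$-wise independent with prescribed marginals. The support and entropy of such distributions were studied in \cite{karloff,gavinsky}, and random supports in \cite{austrin}. Making an almost $t$-wise independent distribution exact by cancelling its low-degree coefficients goes back to Alon, Goldreich and Mansour \cite{agm}; see \cite{rubinfeld} for non-uniform marginals. We use this idea, but we must correct all posteriors together while keeping their average equal to the source distribution. The new step is to project with respect to a tilted measure, chosen so that the correction is small even on very unlikely sequences.

\subsection{Communication and threat model}

We use the model of \cite{calmon12}. Alice observes $X^n$ and sends Bob a public message $Y$ that names a list. She then sends the position of $X^n$ in the list, or a failure symbol, under a one-time pad. Lists of size $2^{n\ell}$ thus correspond to key rate $\ell$. Eve is computationally unbounded and knows the code. The padded message is independent of $(X^n,Y)$, so only $Y$ matters to her. All parties know the source distribution. We make one addition to the model: Alice may use private randomness, and we say so whenever a construction does.

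Section~\ref{sec:limits} states the main theorem and proves the converse bounds. Section~\ref{sec:design} constructs the codes. Section~\ref{sec:markov} treats Markov sources, Section~\ref{sec:practical} discusses practical consequences, and Section~\ref{sec:conc} concludes.

\section{Symbol secrecy: Fundamental limits}\label{sec:limits}

Unless stated otherwise, the source is memoryless with distribution $p$ on an alphabet $\calX$ of size $q\ge2$, and $p(a)>0$ for all $a$. Logarithms are in base 2. We write $\imath(a)=\log(1/p(a))$ and $H=\E\,\imath(X)$. A positive function $v$ on $\calX$, such as $p$, is extended to sequences by $v(x)=\prod_i v(x_i)$. The symbols indexed by $J\subseteq\{1,\dots,n\}$ are denoted by $X_J$. The source is fixed as $n\to\infty$.

\begin{defn}
A \emph{list-source code} consists of a channel from $X^n$ to $Y\in\{1,\dots,M\}$ and lists $g(y)\subseteq\calX^n$ of a common size $K$. It is \emph{deterministic} if $Y$ is a function of $X^n$. A sequence of codes has \emph{list exponent} $\ell$ if $\frac1n\log K\to\ell$ and $\Pr(X^n\notin g(Y))\to0$. It has \emph{rate} $R$ if $\frac1n\log M\to R$.
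\end{defn}

In the notation of \cite{calmon12}, $\ell=L\log q$. As observed there, the union of the lists has probability tending to one, so $R\ge H-\ell$. This argument also covers randomized encoders.

\begin{defn}
The \emph{$\epsilon$-symbol secrecy} of a code is the largest $t/n$, with $0\le t\le n$, such that $I(X_J;Y)\le\epsilon|J|$ whenever $|J|\le t$. For a sequence of codes, $\mu_\epsilon$ is the limit inferior of this quantity.
\end{defn}

This is the form used in \cite{calmon15}, while \cite{calmon12} tests only $|J|=t$. Our converses need only $|J|=t$ and our codes protect all $|J|\le t$, so the results hold for both forms.

\begin{defn}
For $0\le\mu\le1$, the \emph{tail entropy} of the source is
\[
\Lambda(\mu)=\max\big\{\E[\phi(X)\imath(X)]:\ \phi:\calX\to[0,1],\ \E\,\phi(X)=\mu\big\}.
\]
\end{defn}

We use the standard dual formula \cite{rockafellar}
\begin{equation}\label{eq:dual}
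\Lambda(\mu)=\min_{0\le\lambda\le\max_a\imath(a)}\big\{\mu\lambda+\E(\imath(X)-\lambda)^+\big\}.
\end{equation}
It holds because $\phi\cdot(\imath-\lambda)\le(\imath-\lambda)^+$, with equality when $\phi$ spends its mass on the rarest letters first and $\lambda$ is the self-information of the last letter used. The function $\Lambda$ is piecewise linear, and its slopes are the values $\imath(a)$ in decreasing order. Also $\Lambda(0)=0$ and $\Lambda(1)=H$. Hence $\Lambda(\mu)>\mu H$ for $0<\mu<1$, unless $p$ is uniform.

\begin{thm}\label{thm:main}
Consider any memoryless source on a finite alphabet, and let $0<\ell<H$.
\begin{enumerate}
\item[(a)] Every sequence of codes with list exponent $\ell$ satisfies \eqref{eq:old} for $0\le\epsilon<H$, and
\[
\Lambda(\mu_0)\le\ell .
\]
\item[(b)] There is a sequence of deterministic codes with list exponent $\ell$ and rate $H-\ell$ such that, uniformly over all sets $J$,
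\begin{equation}\label{eq:profile}
I(X_J;Y)\le(|J|H-n\ell)^++o(1).
\end{equation}
It attains equality in \eqref{eq:old} for every $0<\epsilon<H$.
\item[(c)] If $0<\mu<1$ and
\[
\Lambda(\mu)+h(\mu)\le\ell,
\]
there is a sequence of randomized codes with list exponent $\ell$, rate $H-\ell$ and $\mu_0\ge\mu$. It also satisfies \eqref{eq:profile}, attains \eqref{eq:old} for every $0<\epsilon<H$, and has $H(Y|X^n)\to0$.
\item[(d)] For any constant $c<1$, part (c) fails for some source if $h(\mu)$ is replaced by $c\,h(\mu)$. For Lebesgue-almost every $p$, every sequence of deterministic codes with list exponent $\ell$ has $\mu_0=0$.
\end{enumerate}
\end{thm}

The slopes of $\Lambda$ are at least the min-entropy $H_\infty=\min_a\imath(a)$. So the best value of $\mu_0$ lies between $\Lambda^{-1}(\ell)-1/H_\infty$ and $\Lambda^{-1}(\ell)$.

\begin{proof}[Proof of part (a)]
Conditioning on whether $X^n\in g(Y)$ gives
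\begin{equation}\label{eq:fano}
H(X_J|Y)\le H(X^n|Y)\le1+\log K+\Pr(X^n\notin g(Y))\,n\log q=n\ell+o(n).
\end{equation}
If $|J|=t$ and $I(X_J;Y)\le\epsilon t$, the left side is at least $t(H-\epsilon)$. This yields \eqref{eq:old}, as in \cite{calmon12}.

For the second bound, we may assume $\mu_0>0$. Take $0<\mu<\mu_0$ and $t=\lfloor\mu n\rfloor$. For large $n$, $Y$ is independent of $X_J$ whenever $|J|=t$. Let $S(x)$ be the sum of the $t$ largest values among $\imath(x_1),\dots,\imath(x_n)$. For a fixed $x$, let $J$ be a set of positions carrying these values. Then, for every $y$ of positive probability,
\[
\Pr(X^n=x|Y=y)\le\Pr(X_J=x_J|Y=y)=\Pr(X_J=x_J)=2^{-S(x)} .
\]
(A similar pointwise bound is used for perfect secrecy in \cite{ho}.) Summing over the list gives, for every $\gamma$,
\[
\Pr(X^n\in g(Y))\le\Pr(S(X^n)<n\gamma)+K2^{-n\gamma}.
\]
Now $S(x)/n$ is the right side of \eqref{eq:dual} with $p$ replaced by the type of $x$ and $\mu$ by $t/n$. That expression is continuous in both, so $S(X^n)/n\to\Lambda(\mu)$ in probability. If $\ell<\gamma<\Lambda(\mu)$, the probability of correct decoding would tend to zero. Therefore $\Lambda(\mu)\le\ell$, and we let $\mu\uparrow\mu_0$.
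\end{proof}

For uniform sources $\Lambda(\mu)=\mu H$, but there is a second obstruction. We obtain it by adapting the Friedman--Bierbrauer bound on orthogonal arrays \cite{friedman,bierbrauer}.

\begin{prop}\label{prop:uniform}
If $p$ is uniform and $0<\ell<H$, every sequence of codes with list exponent $\ell$ has $\mu_0\le(1-1/q)\,\ell/H$.
\end{prop}

\begin{proof}
Take $0<\mu<\mu_0$, $t=\lfloor\mu n\rfloor$ and $m=\min\{n,\lfloor tq/(q-1)\rfloor\}$, with $n$ large. Fix $y$ and put $F(x)=q^m\Pr(X^m=x|Y=y)$. Inner products refer to the uniform distribution on $\calX^m$.

Choose an orthonormal basis of the functions on $\calX$ that contains the constant $1$, and expand $F$ in the product basis. The constant coefficient is $1$. By zero leakage, the coefficients with between $1$ and $t$ nonconstant factors vanish. If $E_i$ denotes averaging over coordinate $i$, it follows that
\[
\sum_{i=1}^m\|F-E_iF\|^2\ge(t+1)(\|F\|^2-1).
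\]
Since $F\ge0$, we have $E_iF\ge F/q$. Thus $\|F-E_iF\|^2=\|F\|^2-\langle F,E_iF\rangle\le(1-1/q)\|F\|^2$, and the sum is at most $t\|F\|^2$. Hence $\|F\|^2\le t+1$.

The sequences in $g(y)$ have at most $K$ prefixes of length $m$. By Cauchy--Schwarz,
\[
\Pr(X^n\in g(y)|Y=y)\le\sqrt{(t+1)Kq^{-m}} .
\]
Therefore $\ell\ge\min\{1,\mu q/(q-1)\}\log q$. Since $\ell<H=\log q$, the claim follows.
\end{proof}

\begin{remark}
Together with part (a), this shows that $\mu_0<\ell/H$ for every fixed source and every $0<\ell<H$. It also proves the first claim of part (d). Take $p$ uniform, $\mu=1-1/q$ and, without loss of generality, $0\le c<1$. Since $h(\mu)\le(\log q+\log e)/q$, the number $\ell=\Lambda(\mu)+c\,h(\mu)$ is below $\log q$ for large $q$. Proposition~\ref{prop:uniform} then gives $\mu_0<\mu$. The rest of Theorem~\ref{thm:main} is proved in the next section.
\end{remark}

\section{Code design}\label{sec:design}

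\subsection{The limitation of deterministic encoders}

For a typical source distribution, no nonconstant function of the message is independent of each individual symbol.

\begin{prop}\label{prop:det}
Suppose that $q-1$ of the probabilities $p(a)$ are algebraically independent over $\mathbb{Q}$. If $I(X_i;f(X^n))=0$ for all $i$, then $f$ is constant.
\end{prop}

\begin{proof}
Fix a value $y$ of $f$, and consider the polynomial $\Phi(v)=\sum_{x:f(x)=y}\prod_iv_{x_i}$ in the variables $(v_a)_{a\in\calX}$. For each letter $a$,
\[
p(a)\frac{\partial\Phi}{\partial v_a}(p)=\sum_{i=1}^n\Pr(f(X^n)=y,\,X_i=a)=n\,p(a)\Phi(p).
\]
So all partial derivatives of $\Phi$ are equal at $p$. Use $\sum_av_a=1$ to eliminate the variable of the one letter not covered by the hypothesis. The resulting polynomial has integer coefficients, and its gradient vanishes at a point with algebraically independent coordinates. The gradient is therefore identically zero, and $\Phi$ is constant on the simplex. At a vertex $\Phi$ is $0$ or $1$, and $\Phi(p)>0$. Hence $\Phi(p)=1$, which means that $f\equiv y$.
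\end{proof}

The hypothesis holds for almost every $p$. A constant encoder cannot have list exponent $\ell<H$, because a set of $2^{n\ell+o(n)}$ sequences has vanishing probability. This completes the proof of part (d).

\subsection{A construction based on random binning}

For later use, we allow here any source $P$ with $H(X^n)/n\to H>\ell>0$ that has the following property. With $s=n^{2/3}$ and some $\beta=o(1/n)$,
\begin{equation}\label{eq:aep}
\Pr\Big(\Big|\log\frac1{P(X_J)}-H(X_J)\Big|>s\Big)\le\beta\qquad\text{for every }J .
\end{equation}
Memoryless sources have this property by Hoeffding's inequality. Let $T$ be any set with $P(T)\ge1-\beta$ whose elements satisfy $|\log(1/P(x))-H(X^n)|\le s$. Put
\[
M=\big\lfloor2^{H(X^n)-n\ell-3s}\big\rfloor,\qquad\delta=2^{-s/4}.
\]

\begin{scheme}\label{scheme:bin}
Draw the values $f(x)$, $x\in\calX^n$, independently and uniformly from $\{1,\dots,M\}$. The map $f$ is then fixed and public.

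\emph{Encoding}: Send $f(X^n)$.

\emph{Decoding}: On receiving $y$, output $T\cap f^{-1}(y)$, padded to size $K=\lceil2^{n\ell+4s+2}\rceil$.
\end{scheme}

All our estimates concern linear forms in the variables $\xi_y(x)=M\one\{f(x)=y\}-1$.

\begin{lem}\label{lem:bern}
Fix a family of $2^{O(n)}$ real vectors $(c_x)_{x\in\calX^n}$, each satisfying
\[
M\max_x|c_x|\le2^{-s},\qquad M\sum_xc_x^2\le2^{-s}.
\]
With probability tending to one over the choice of $f$, we have $|\sum_xc_x\xi_y(x)|\le\delta$ for every $y$ and every vector in the family.
\end{lem}

\begin{proof}
For fixed $y$, the terms $c_x\xi_y(x)$ are independent, have mean zero, and are at most $2^{-s}$ in absolute value. Their variances sum to at most $2^{-s}$. Bernstein's inequality bounds the probability of a violation by $2\exp(-\delta^22^s/3)=2\exp(-2^{s/2}/3)$. There are $2^{O(n)}$ events, so a union bound finishes the proof.
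\end{proof}

\begin{prop}\label{prop:bin}
With probability tending to one over the choice of $f$, every set $T\cap f^{-1}(y)$ has at most $K$ elements and, uniformly in $J$,
\[
I(X_J;f(X^n))\le(H(X_J)-n\ell)^++o(1).
\]
\end{prop}

\begin{proof}
Put $D=2^{(H(X_J)-n\ell)^+}$. Call a value $a$ of $X_J$ \emph{likely} if $P(a)\ge2^{-H(X_J)-s}$. For each $J$ and each likely $a$, let $c_x=P(x)/(DP(a))$ if $x\in T$ and $x_J=a$, and let $c_x=0$ otherwise. Then $0\le Mc_x\le2^{-s}$ and $\sum_xc_x\le1$, so Lemma~\ref{lem:bern} applies. It gives, for all $J$, likely $a$ and $y$,
\begin{equation}\label{eq:flat}
\Pr(X^n\in T,\ f(X^n)=y\mid X_J=a)\le\frac{1+\delta D}{M}.
\end{equation}
For $J=\varnothing$ this implies $P(T\cap f^{-1}(y))\le2/M$. Each element of $T$ has probability at least $2^{-H(X^n)-s}$, which proves the bound on the lists.

Let $Z$ be the indicator that $X^n\in T$ and $X_J$ is likely. Then $\Pr(Z=0)\le2\beta$. Keeping only the outcomes with $Z=1$ and using \eqref{eq:flat}, we get
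\[
H(f(X^n),Z\mid X_J)\ge(1-2\beta)\log M-\log(1+\delta D).
\]
Consequently, for large $n$,
\begin{align*}
I(X_J;f(X^n))&\le\log M-H(f(X^n),Z\mid X_J)+H(Z)\\
&\le\log D+\log(1+\delta)+2\beta\log M+h(2\beta).
\end{align*}
The last three terms do not depend on $J$ and tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Scheme~\ref{scheme:bin} has error probability at most $\beta$, list exponent $\ell$ and rate $H-\ell$. Proposition~\ref{prop:bin} gives \eqref{eq:profile}. Fix $0<\epsilon<H$ and $\mu<\min\{1,\ell/(H-\epsilon)\}$, and let $1\le|J|\le\mu n$. If $|J|H\le n\ell$, the leakage is $o(1)$. Otherwise it is at most $\epsilon|J|+n(\mu(H-\epsilon)-\ell)+o(1)$. In both cases it is at most $\epsilon|J|$ for large $n$, uniformly in $J$. Hence $\mu_\epsilon\ge\mu$.
\end{proof}

\subsection{Removing the residual leakage}

We return to memoryless sources, and fix $0<\mu<1$ and $t=\lfloor\mu n\rfloor$. Let $V$ be the span of the functions on $\calX^n$ that depend on at most $t$ coordinates. We will cancel the correlation of each bin with $V$. The correction must be small at every sequence, so that the encoder's probabilities remain nonnegative. To this end we compute it in a tilted inner product.

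Fix $0<u\le1$. For $C>0$, let $w(a)$ be the positive solution of
\begin{equation}\label{eq:w}
(1-u)\,w(a)^2+u\,\frac{w(a)}{p(a)}=C .
\end{equation}
Each $w(a)$ increases continuously from $0$ to $\infty$ with $C$. We can therefore choose $C$ so that $\rho=pw$ is a probability distribution. Define
\begin{equation}\label{eq:G}
G(u,\mu)=\E\log\frac{C}{w(X)}-\mu\log u
=\E\log\Big((1-u)w(X)+\frac{u}{p(X)}\Big)-\mu\log u .
\end{equation}

Take an orthonormal basis of $L^2(\rho)$ that contains the constant $1$. The products $\chi$ of $n$ basis functions with at most $t$ nonconstant factors form an orthonormal basis of $V$. The kernel of the projection onto $V$ is
\[
\Gamma(x,z)=\sum_\chi\chi(x)\chi(z)=\sum_{|A|\le t}\ \prod_{i\in A}\Big(\frac{\one\{x_i=z_i\}}{\rho(x_i)}-1\Big).
\]
Orthonormality and Cauchy--Schwarz give
\begin{gather}
\sum_z\rho(z)\Gamma(x,z)\phi(z)=\phi(x)\qquad(\phi\in V),\label{eq:reproduce}\\
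\sum_x\rho(x)\Gamma(x,z)^2=\Gamma(z,z),\qquad\Gamma(x,z)^2\le\Gamma(x,x)\Gamma(z,z).\label{eq:cs}
\end{gather}
The terms of $\Gamma(z,z)$ are nonnegative, and $u^{|A|-t}\ge1$ for $|A|\le t$. So, by \eqref{eq:w},
\begin{equation}\label{eq:diag}
w(z)^2\,\Gamma(z,z)\le u^{-t}\prod_{i=1}^nw(z_i)^2\Big(1-u+\frac{u}{\rho(z_i)}\Big)=u^{-t}C^n=:B .
\end{equation}
The purpose of \eqref{eq:w} is to make this bound the same for every $z$, typical or not.

We run Scheme~\ref{scheme:bin} with
\[
T=\Big\{x:\ \Big|\log\frac1{p(x)}-nH\Big|\le s,\quad\log\frac1{w(x)}\le n\,\E\log\frac1{w(X)}+s\Big\}.
\]
By Hoeffding's inequality, this set is admissible with $\beta=e^{-\Omega(n^{1/3})}$. The correction is
\[
b_y(z)=w(z)\sum_{x\in T}\Gamma(x,z)\,p(x)\,\xi_y(x).
\]

\begin{scheme}\label{scheme:exact}
\emph{Encoding}: Given $X^n=z$, send $y$ with probability
\[
W(y|z)=\frac1M\Big(1+\frac{\one\{z\in T\}\,\xi_y(z)-b_y(z)}{1+\delta}\Big).
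\]

\emph{Decoding}: Use the lists of Scheme~\ref{scheme:bin}.
\end{scheme}

\begin{prop}\label{prop:exact}
Suppose $G(u,\mu)\le\ell<H$. For all large $n$ there is a map $f$ for which $W$ is a channel and $Y$ is independent of $X_J$ whenever $|J|\le t$. These codes have all the properties in Theorem~\ref{thm:main}(c).
\end{prop}

\begin{proof}
We first bound the correction. For $x\in T$, the definitions of $M$, $B$, $T$ and $G$ give
\begin{equation}\label{eq:budget}
MB\,\frac{p(x)}{w(x)}\le2^{n(G(u,\mu)-\ell)-s}\le2^{-s}.
\end{equation}
Fix any $z\in\calX^n$ and set $c_x=\one\{x\in T\}\,w(z)\Gamma(x,z)p(x)$. By \eqref{eq:cs} and \eqref{eq:diag}, $|c_x|\le B\,p(x)/w(x)$. Since $p^2=\rho\cdot p/w$, we also have
\[
\sum_xc_x^2=w(z)^2\sum_{x\in T}\rho(x)\Gamma(x,z)^2\,\frac{p(x)}{w(x)}\le B\max_{x\in T}\frac{p(x)}{w(x)} .
\]
By \eqref{eq:budget}, Lemma~\ref{lem:bern} applies to these $q^n$ vectors. We may thus fix $f$ so that $|b_y(z)|\le\delta$ for all $y$ and $z$, and so that the conclusions of Proposition~\ref{prop:bin} hold.

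Since $\xi_y\ge-1$, we have $W\ge0$. Since $\sum_y\xi_y(x)=0$ for each $x$, we have $\sum_yb_y(z)=0$ and $\sum_yW(y|z)=1$. So $W$ is a channel.

Next let $\phi\in V$. By $pw=\rho$ and \eqref{eq:reproduce},
\[
\sum_zp(z)b_y(z)\phi(z)=\sum_{x\in T}p(x)\xi_y(x)\phi(x).
\]
It follows that $\sum_zp(z)W(y|z)\phi(z)=\E\,\phi(X^n)/M$. Taking $\phi(z)=\one\{z_J=a\}$ with $|J|\le t$ shows that $Y$ is exactly uniform and exactly independent of $X_J$.

Finally, for $z\in T$ we have $\xi_{f(z)}(z)=M-1$, and hence $W(f(z)|z)\ge1/(1+\delta)$. With probability at least $1-\beta-\delta$, therefore, $X^n\in T$ and $Y=f(X^n)$. In that event decoding succeeds. Fano's inequality gives
\[
H(Y|X^n)\le H(Y|f(X^n))\le h(\beta+\delta)+(\beta+\delta)\log M\to0 .
\]
Since $I(X_J;Y)\le I(X_J;f(X^n))+H(Y|f(X^n))$, bound \eqref{eq:profile} still holds. Equality in \eqref{eq:old} for $\epsilon>0$ follows as in part (b).
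\end{proof}

The next proposition completes the proof of part (c), and with it the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:onebit}
For every $0<\mu<1$ there is $u\in(0,1]$ with $G(u,\mu)\le\Lambda(\mu)+h(\mu)$.
\end{prop}

\begin{proof}
Let $\lambda$ attain the minimum in \eqref{eq:dual}, and put $Q=2^\lambda$. For each letter $a$,
\[
(1-u)w(a)+\frac u{p(a)}\le2^{(\imath(a)-\lambda)^+}\big((1-u)w(a)+uQ\big).
\]
Since $\E\,w(X)=1$, Jensen's inequality yields
\[
G(u,\mu)\le\E(\imath(X)-\lambda)^++\big[\log(1-u+uQ)-\mu\log u\big].
\]
It suffices to make the bracket at most $\mu\lambda+h(\mu)$. If $Q\ge\mu/(1-\mu)$, take $u=\mu/((1-\mu)Q)$. The bracket is then at most $\log(1+uQ)-\mu\log u=\mu\lambda+h(\mu)$. Otherwise take $u=1$. The bracket is then $\lambda$, and $(1-\mu)\lambda\le(1-\mu)\log\frac1{1-\mu}\le h(\mu)$.
\end{proof}

\begin{remark}
For a uniform source $w\equiv1$, and $\min_uG(u,\mu)=h(\mu)+\mu\log(q-1)$ for $\mu\le1-1/q$. This is the exponent obtained from cosets of a linear code whose dual meets the Gilbert--Varshamov bound. Proposition~\ref{prop:exact} extends that exponent to all source distributions.
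\end{remark}

\subsection{A scheme based on linear codes}

If the rate need not be optimal, zero leakage can be obtained explicitly. We make the symbols uniform by a variant of homophonic substitution \cite{jendal}, and then use the syndrome scheme of \cite{calmon12}.

\begin{scheme}\label{scheme:lin}
Let $\bH$ be a full-rank parity check matrix of an $[n,k]$ code over $\mathbb{F}_Q$ with dual distance greater than $t$. Partition $[0,1)$ into intervals of lengths $p(a)$, in order of decreasing length. Partition it also into $Q$ equal cells, labelled by $\mathbb{F}_Q$.

\emph{Encoding}: Independently for each $i$, draw a uniform point in the interval of $X_i$, and let $U_i$ be the label of its cell. Send $Y=\bH U^n$.

\emph{Decoding}: List all $x$ such that $\Pr(X^n=x|U^n=v)\ge2^{-nH(X|U)-n^{2/3}}$ for some $v$ with $\bH v=Y$. Pad the lists to a common size.
\end{scheme}

\begin{prop}\label{prop:lin}
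Scheme~\ref{scheme:lin} has $I(X_J;Y)=0$ whenever $|J|\le t$. For fixed $Q$ its error probability tends to zero, and
\[
\log K\le k\log Q+n\,\E(\imath(X)-\log Q)^++n\log3+n^{2/3}.
\]
The term $n\log3$ can be dropped if $Q$ and all $1/p(a)$ are powers of two.
\end{prop}

\begin{proof}
No nonzero vector in the row space of $\bH$ is supported in $J$, so the columns outside $J$ have full row rank. The $U_i$ with $i\notin J$ are i.i.d., uniform and independent of $(X_J,U_J)$. Hence $Y$ is uniform given $X_J$.

The error probability vanishes by Chebyshev's inequality. Each of the $Q^k$ vectors $v$ contributes at most $2^{nH(X|U)+n^{2/3}}$ sequences. If the interval of $a$ meets $N(a)$ cells, then
\[
H(X|U)=H+H(U|X)-\log Q\le\E\log\frac{N(X)}{Q\,p(X)} .
\]
In general $N(a)\le Qp(a)+2\le3\max\{1,Qp(a)\}$. In the dyadic case each interval starts at a multiple of its length, so $N(a)=\max\{1,Qp(a)\}$.
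\end{proof}

\begin{remark}
For square $Q$ and infinitely many $n$, algebraic geometry codes allow $k\le t+n/(\sqrt Q-1)+o(n)$ \cite{stichtenoth}. Suppose that every $1/p(a)$ is a power of four. Take $Q=2^\lambda$, where $\lambda\ge H_\infty$ is a value of $\imath$ attaining \eqref{eq:dual}. Along those lengths the list exponent is at most $\Lambda(\mu)+\lambda/(2^{\lambda/2}-1)$. For these sources and lengths, the converse in Theorem~\ref{thm:main}(a) is thus tight up to a term exponentially small in $H_\infty$.
\end{remark}

\section{List-source codes for Markov sources}\label{sec:markov}

Sources with memory are discussed in \cite[Sec.~V]{calmon12} without a quantitative result. Proposition~\ref{prop:bin} gives the least leakage rate for a stationary Markov chain on $\calX$ whose transition probabilities are all positive. Let $H$ now be the entropy rate. Put $\psi(d)=H(X_d|X_0)$ for integers $d\ge1$, and interpolate linearly between them.

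\begin{prop}\label{prop:markov}
For such a chain, let $0<\ell<H$. Every sequence of codes with list exponent $\ell$ satisfies, for $0<\mu\le1$,
\[
\liminf_{n\to\infty}\frac1n\max_{|J|=\lfloor\mu n\rfloor}I(X_J;Y)\ge\big(\mu\,\psi(1/\mu)-\ell\big)^+ .
\]
One sequence of deterministic codes, with list exponent $\ell$ and rate $H-\ell$, attains the right side as a limit for every $\mu$.
\end{prop}

\begin{proof}
We first verify \eqref{eq:aep} by the usual martingale argument (see \cite{kontorovich}). Let $\alpha>0$ be the least transition probability. Each $X_J$ is a Markov chain whose initial and transition probabilities are at least $\alpha$. Changing one symbol thus changes $\log(1/P(x_J))$ by at most $2\log(1/\alpha)$. Two copies of this chain started at different states can be coupled to merge with probability at least $\alpha$ at each step. They then differ in at most $1/\alpha$ positions on average. So the Doob martingale of $\log(1/P(X_J))$ has increments bounded by $(2/\alpha)\log(1/\alpha)$, and Azuma's inequality gives \eqref{eq:aep}.

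Inequality \eqref{eq:fano} holds for any source, and gives $I(X_J;Y)\ge(H(X_J)-n\ell)^+-o(n)$. Proposition~\ref{prop:bin} gives the matching upper bound for all $J$ at once. It remains to show that
\begin{equation}\label{eq:gaps}
t\,\psi(n/t)\le\max_{|J|=t}H(X_J)\le t\,\psi(n/t)+H(X_1).
\end{equation}
By stationarity and the Markov property, $\psi(d+1)-\psi(d)=I(X_{-d};X_0|X_1)$. This is nonincreasing in $d$ by data processing, so $\psi$ is concave. If $d_1,\dots,d_{t-1}$ are the gaps between consecutive elements of $J$, then $H(X_J)=H(X_1)+\sum_{j<t}\psi(d_j)$. Put $d_t=n-\sum_{j<t}d_j\ge1$. Since $0\le\psi\le H(X_1)$,
\[
\sum_{j\le t}\psi(d_j)\le H(X_J)\le\sum_{j\le t}\psi(d_j)+H(X_1).
\]
By concavity the sum is at most $t\,\psi(n/t)$. Equality holds when each $d_j$ is $\lfloor n/t\rfloor$ or $\lceil n/t\rceil$. This proves \eqref{eq:gaps}.
\end{proof}

\section{Applications and practical considerations}\label{sec:practical}

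\subsection{Sparse data}

Vanishing leakage and zero leakage can differ greatly for sparse data. In this case our bounds on $\mu_0$ also agree to first order.

\begin{prop}\label{prop:sparse}
Let $X$ be binary with $p(1)=\pi<1/8$, and let $3\pi<\ell<\pi\log(1/\pi)$. The supremum $\mu_0^*$ of $\mu_0$ over sequences of randomized codes with list exponent $\ell$ satisfies
\[
\frac{\ell-3\pi}{\log(1/\pi)}\le\mu_0^*\le\frac{\ell}{\log(1/\pi)} .
\]
\end{prop}

\begin{proof}
We have $\Lambda(\mu)=\mu\log(1/\pi)$ for $\mu\le\pi$, so Theorem~\ref{thm:main}(a) gives the upper bound. For the lower bound take $u=\pi$. By \eqref{eq:w}, $w(1)\le w(0)$. Since $\E\,w(X)=1$, we get $w(1)\le1$ and $w(0)\le1/(1-\pi)$. Then \eqref{eq:G} gives
\[
G(\pi,\mu)\le\pi+(1-\pi)\log\frac1{1-\pi}+\mu\log\frac1\pi\le3\pi+\mu\log\frac1\pi .
\]
Now apply Proposition~\ref{prop:exact}.
\end{proof}

Suppose the key rate is half the entropy. By \eqref{eq:profile}, every set of $n/2$ symbols can be protected with a total leakage that tends to zero. With zero leakage, the best fraction is only $(\frac12+o(1))\pi$ as $\pi\to0$. For $\pi=0.01$ it is below $0.0061$.

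\subsection{Implementation}

None of the encoders uses the key, so each can serve as the pre-caching phase of the protocol in \cite{calmon12}. Schemes~\ref{scheme:bin} and~\ref{scheme:exact} are existence results and use tables of exponential size. Scheme~\ref{scheme:lin} encodes with one matrix product, but its rate generally exceeds $H-\ell$. The zero-leakage guarantees require the source distribution to be known exactly.

\section{Conclusions}\label{sec:conc}

For every fixed memoryless source and $0<\ell<H$, the symbol secrecy bound of \cite{calmon12} is tight for $\epsilon>0$ and is not tight for $\epsilon=0$. At $\epsilon=0$, deterministic codes have zero symbol secrecy for almost every source. For randomized codes, the list exponent needed to hide a fraction $\mu$ of the symbols is the tail entropy $\Lambda(\mu)$ to within $h(\mu)\le1$ bit, with no loss in rate.

We have not determined the exact exponent inside this interval. For uniform bits, proving our exponent optimal would prove the Gilbert--Varshamov bound asymptotically tight for binary linear codes. We also leave open efficient zero-leakage codes of optimal rate, and zero leakage for sources with memory.

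\end{document}
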